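\documentclass{lmcs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ing}{\mathsf{Ing}\,}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\inc}{\mathsf{in}}
\newcommand{\sig}{\mathsf{next}}
\newcommand{\ded}{\vdash}
\newcommand{\sat}{\models}
\newcommand{\class}[1]{[\![#1]\!]}
\newcommand{\up}[1]{\mathsf{U}_{#1}}
\newcommand{\lo}[1]{\mathsf{L}_{#1}}
\newcommand{\proba}[1]{\mathsf{P}_{#1}}
\newcommand{\des}{\mathit{des}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A Short Completeness Proof]{A Short Completeness Proof for the Coalgebraic Modal Logic of Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\begin{abstract}
In this paper we give a short proof of the completeness theorem of Gallardo and Viglizzo for polynomial functors built with upper probabilities, finitely additive probabilities, plausibility measures and possibility measures. Every deduction system with the Lindenbaum property is strongly complete, and its canonical coalgebra is final when the system is sound. One induction on the functor shows that each maximal set of formulas describes exactly one point. Existence gives the canonical coalgebra and completeness, and uniqueness gives finality. The four kinds of measures are treated together, and the only result used without proof is the Hahn--Banach theorem.
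\end{abstract}

\maketitle

\section{Introduction}

A coalgebra for a functor $T$ is a map $X\to TX$ that tells what can be observed at each state of a system and how the system moves on. When $T$ is assembled from a few basic functors, a modal language for its coalgebras can be assembled in the same way, with one sort of formulas for each ingredient of $T$. This was done over sets by R\"o\ss iger \cite{Ros00} and Jacobs \cite{Jac01}.

Moss and Viglizzo \cite{MV04}, building on Heifetz and Samet \cite{HS98}, used such languages over measurable spaces to obtain final coalgebras from the descriptions of states. Friggens and Goldblatt \cite{FG06} and Goldblatt \cite{Gol10} supplied an infinitary proof theory. In \cite{Gol10}, completeness is proved for the \emph{Lindenbaum} deduction systems, those in which consistent sets extend to maximal ones.

Gallardo and Viglizzo \cite{GV24} carried this over to the uncertainty spaces of \cite{GM23} and to four ways of measuring uncertainty: upper probabilities, finitely additive probabilities, plausibility measures and possibility measures. Their rules for upper probabilities come from the characterization of Anger and Lembcke \cite{AL85}, by way of \cite{HP02} and \cite{SDO17}. Their main theorem, which closes Section~5 of \cite{GV24}, says that the calculus is sound, that each Lindenbaum system is complete, and that its canonical coalgebra is final.

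Their proof, the only one we know, builds a space of maximal sets for every ingredient and joins these spaces by two families of measurable maps. For each kind of measure it derives a list of modal principles and verifies a canonical measure. Two further inductions show that the description maps are isomorphisms in the canonical coalgebra and give coalgebra morphisms in general. Several steps are quoted from \cite{Gol10}, and the Anger--Lembcke theorem from \cite{HP02}.

We use only one space $Z$, that of the maximal sets of sort $\Id$, and prove one statement about it: \emph{every maximal set of sort $S$ is the description of exactly one point of $SZ$}. The structure map, the truth lemma, completeness and finality each follow in a few lines. The four kinds of measures share a single step of the induction. A maximal set determines a Dedekind cut for each event, and its formulas then turn into numerical inequalities, so no list of derived modal principles is needed. We also prove the Anger--Lembcke theorem in the form required.

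Several of the ideas are borrowed. The interpretation of formulas over $Z$ before $Z$ is a coalgebra, the handling of constants, products and coproducts, and the use of descriptions as morphisms are found in \cite{MV04,Gol10,GV24}. Reading a measure off a maximal set as a supremum is standard \cite{Gol10,SDO17}, and treating probabilities as self-dual upper probabilities is from \cite{GV24}. The closest relative of our induction is the one-step method of Schr\"oder and Pattinson \cite{SP09}; see also the modular approach of \cite{CP07}. The canonical model theorem of \cite{SP09} concerns finitary logics with countably many operators over sets, so it does not apply here.

Two points in the statement need care. First, \cite{GV24} asserts that every deduction system is sound, and uses this for finality. What holds is that the axioms are valid and the rules preserve validity. A system is only required to be closed under the rules, so it may prove more. We therefore assume soundness for finality, and Example~\ref{unsound} shows that this assumption cannot be omitted. Completeness does not need it. Second, \cite{GV24} identifies two formulas that differ by a double negation under a modality. We record this convention as an axiom (Observation~\ref{comparison}).

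Section~2 introduces the functors and the inequalities that define them. Section~3 presents the logic and proves its soundness. Section~4 contains the induction and the main theorem.

\section{Preliminaries}

Throughout, the set $\Theta$ of \emph{thresholds} is either $[0,1]$ or $[0,1]\cap\mathbb{Q}$. The letters $p,q$, with or without indices, range over $\Theta$. We put $J_m=\{1,\dots,m\}$ and write $\one_U$ for the indicator function of $U$.

\begin{defi}
An \emph{uncertainty space} is a set $X$ with a Boolean algebra $\Sigma_X$ of subsets, called \emph{measurable}. A map is \emph{measurable} if inverse images of measurable sets are measurable. The algebra of $X_1\times X_2$ is generated by the sets $\pi_j^{-1}(U)$, and that of $X_1+X_2$ by the sets $in_j(U)$, for $U\in\Sigma_{X_j}$.
\end{defi}

\begin{defi}
We consider four sets of functions $g:\Sigma_X\to[0,1]$ with $g(\emptyset)=0$ and $g(X)=1$.
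\begin{itemize}
\item $\Delta X$ consists of the \emph{probabilities}, that is, the finitely additive functions.
\item $\Delta^*X$ consists of the \emph{upper probabilities}, the pointwise suprema of nonempty subsets of $\Delta X$.
\item $\Delta_{Pl}X$ consists of the \emph{plausibility measures}, which satisfy, for all $m\ge1$,
\begin{equation}\label{PL}
g\Big(\bigcap_{i\in J_m}U_i\Big)\le\sum_{\emptyset\ne I\subseteq J_m}(-1)^{|I|+1}g\Big(\bigcup_{i\in I}U_i\Big).
\end{equation}
\item $\Delta_{Ps}X$ consists of the \emph{possibility measures}, which are monotone and satisfy
\begin{equation}\label{PS}
g(U\cup V)\le\max\{g(U),g(V)\}.
\end{equation}
\end{itemize}
The letter $F$ stands for any of $\Delta,\Delta^*,\Delta_{Pl},\Delta_{Ps}$. The algebra of $FX$ is generated by the sets
\[
\beta^{p,q}(U)=\{g\in FX\mid g(U)\ge p,\ 1-g(U^c)\ge q\},\qquad U\in\Sigma_X.
\]
For a measurable $f:X\to Y$ we put $(Ff)(g)(U)=g(f^{-1}U)$.
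\end{defi}

Since $f^{-1}$ is a Boolean homomorphism, $Ff$ maps $FX$ into $FY$, and $(Ff)^{-1}\beta^{p,q}(U)=\beta^{p,q}(f^{-1}U)$. Thus each $F$ is a functor.

\begin{obs}\label{subadditive}
Every $g\in FX$ is monotone and subadditive. Only $\Delta_{Pl}$ needs an argument. For $m=2$, \eqref{PL} reads $g(U\cap V)+g(U\cup V)\le g(U)+g(V)$, which gives subadditivity. If $U\subseteq V$, the same inequality for $V$ and $U\cup V^c$ gives $g(U)+1\le g(V)+1$.
\end{obs}

Upper probabilities are also defined by inequalities, as Anger and Lembcke showed \cite{AL85}. We give a version of the usual Hahn--Banach argument, in which $N$ is the natural extension of $g$ in the sense of Walley \cite{Wal91}.

\begin{lem}\label{envelope}
Let $g:\Sigma_X\to[0,1]$ with $g(\emptyset)=0$. Then $g\in\Delta^*X$ iff, for all integers $m,n\ge1$ and $k\ge0$,
\begin{equation}\label{UP}
g(U)\le\frac1n\Big(\sum_{i=1}^m g(U_i)-k\Big)\qquad\text{whenever}\qquad k+n\one_U\le\sum_{i=1}^m\one_{U_i}.
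\end{equation}
If $g\in\Delta^*X$ and $g(U)+g(U^c)=1$ for all $U$, then $g\in\Delta X$.
\end{lem}

\begin{proof}
If $g\in\Delta^*X$, integrate the inequality on the right against each probability $\mu\le g$ and take the supremum.

Conversely, assume \eqref{UP}. For $f$ in the real vector space spanned by the functions $\one_U$, let
\[
N(f)=\inf\Big\{\sum_{i=1}^m a_ig(U_i)-c\ \Big|\ m\ge1,\ a_i>0,\ c\ge0,\ f\le\sum_{i=1}^m a_i\one_{U_i}-c\Big\}<\infty.
\]
If $\one_U\le\sum a_i\one_{U_i}-c$, then $\lfloor nc\rfloor+n\one_U\le\sum\lceil na_i\rceil\one_{U_i}$. Applying \eqref{UP} with $U_i$ repeated $\lceil na_i\rceil$ times and letting $n\to\infty$, we get $g(U)\le\sum a_ig(U_i)-c$. Hence $N(\one_U)=g(U)$, and in particular $N(0)=0$. By its definition $N$ is monotone, subadditive and positively homogeneous, and $N(-\one_X)\le g(\emptyset)-1=-1$. It is finite because $0\le N(f)+N(-f)$.

Fix $U$. By the Hahn--Banach theorem there is a linear functional $\ell\le N$ with $\ell(\one_U)=N(\one_U)$. The function $\mu(V)=\ell(\one_V)$ is additive, $\mu\le g$, and $\mu(U)=g(U)$. It is a probability, since $-\mu(V)\le N(-\one_V)\le0$ and $-\mu(X)\le N(-\one_X)\le-1$. So $g$ is the supremum of the probabilities below it.

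For the last claim take a probability $\mu\le g$. The values of each function at $U$ and $U^c$ add up to $1$, so $\mu=g$.
\end{proof}

\begin{obs}\label{thresholds}
Each instance of \eqref{PL}, \eqref{PS} and \eqref{UP} has the form $g(V)\le h(g(V_1),\dots,g(V_r))$, where $h$ is continuous and is nondecreasing or nonincreasing in each variable. For any $g:\Sigma_X\to[0,1]$, such an inequality is equivalent to its \emph{threshold form}:
\begin{quote}
$g(V)\le h(p_1,\dots,p_r)$ whenever $g(V_j)\le p_j$ for the nondecreasing variables and $g(V_j)\ge p_j$ for the nonincreasing ones.
\end{quote}
One direction is the monotonicity of $h$. For the other, let each $p_j$ tend to $g(V_j)$ from the prescribed side. If $\Theta=[0,1]$, just take $p_j=g(V_j)$.
\end{obs}

\begin{defi}
The \emph{uncertainty polynomial functors} are given by the grammar
\[
T::=\Id\mid M\mid T\times T\mid T+T\mid FT,
\]
where $M$ is the constant functor at an arbitrary uncertainty space. The set $\ing T$ of \emph{ingredients} consists of $\Id$ and the subexpressions of $T$, including $T$. The \emph{definite edges} between ingredients are
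\[
S_1\times S_2\overset{\pr_j}{\rightsquigarrow}S_j,\qquad S_1+S_2\overset{\inc_j}{\rightsquigarrow}S_j,\qquad \Id\overset{\sig}{\rightsquigarrow}T,
\]
and $\kappa$ always denotes the label of such an edge. A \emph{$T$-coalgebra} $(X,\alpha)$ is a measurable map $\alpha:X\to TX$. A \emph{morphism} $(X,\alpha)\to(Y,\delta)$ is a measurable $f:X\to Y$ with $\delta\circ f=Tf\circ\alpha$.
\end{defi}

\section{Modal logic for uncertainty polynomial functors}

We fix an uncertainty polynomial functor $T$ and recall the logic of \cite{GV24}.

\subsection{Formulas and their interpretation}

\begin{defi}
We write $\varphi:S$ when $\varphi$ is a formula of sort $S\in\ing T$. Each sort has a formula $\bot$ and is closed under $\to$. The remaining formulas, which we call \emph{prime}, are:
\begin{itemize}
\item $A:M$, where $A\in\Sigma_M$ or $A$ is a singleton subset of $M$;
\item $[\kappa]\varphi:S$, where $S\overset{\kappa}{\rightsquigarrow}S'$ and $\varphi:S'$;
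\item $[(p,q)]\varphi:FS$ for $F\ne\Delta$, and $\proba{\ge p}\varphi:\Delta S$, where $\varphi::S$.
\end{itemize}
Here $\varphi::S$ means that $\varphi:S$ is \emph{measurable}: every subformula $A:M$ of $\varphi$ has $A\in\Sigma_M$.
\end{defi}

We put $\neg\varphi=\varphi\to\bot$ and define the other connectives as usual. The empty conjunction is $\neg\bot$ and the empty disjunction is $\bot$. For $F\ne\Delta$ we write $\up{\ge p}$ for $[(p,0)]$ and $\lo{\ge p}$ for $[(0,p)]$. For $F=\Delta$, both stand for $\proba{\ge p}$. In all cases,
\[
\up{\le p}\varphi=\lo{\ge1-p}\neg\varphi,\qquad \up{\le t}\varphi=\bot\ \text{ if }t<0,\qquad \up{\le t}\varphi=\up{\le1}\varphi\ \text{ if }t>1.
\]

We will need to interpret formulas over a space that is not yet a coalgebra. To do so we treat the formulas $[\sig]\varphi$ as propositional variables.

\begin{defi}\label{semantics}
A \emph{valuation} on an uncertainty space $X$ assigns to each $\varphi:T$ a set $v(\varphi)\subseteq X$, measurable if $\varphi$ is. It determines a set $\class{\varphi}\subseteq SX$ for each $\varphi:S$:
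\begin{gather*}
\class{\bot}=\emptyset,\qquad \class{\varphi\to\psi}=\class{\varphi}^c\cup\class{\psi},\qquad \class{A}=A,\qquad \class{[\sig]\varphi}=v(\varphi),\\
\class{[\pr_j]\varphi}=\pi_j^{-1}\class{\varphi},\qquad \class{[\inc_j]\varphi}=in_j\class{\varphi}\cup in_{3-j}(S_{3-j}X),\\
\class{[(p,q)]\varphi}=\beta^{p,q}\class{\varphi},\qquad \class{\proba{\ge p}\varphi}=\beta^{p,0}\class{\varphi}.
\end{gather*}
By induction, measurable formulas denote measurable sets. A coalgebra $(X,\alpha)$ carries the valuation defined, by simultaneous recursion, by $v(\varphi)=\alpha^{-1}\class{\varphi}$.

The \emph{description} of $u\in SX$ is $\des(u)=\{\varphi:S\mid u\in\class{\varphi}\}$. For a coalgebra $(X,\alpha)$, we write $\Gamma\sat^\alpha_S\varphi$ if $\Gamma\subseteq\des(u)$ implies $\varphi\in\des(u)$ for all $u\in SX$. We write $\Gamma\sat_S\varphi$ if this holds in every coalgebra.
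\end{defi}

Thus at a point $g\in FSX$ the formulas $\up{\ge p}\varphi$, $\up{\le t}\varphi$ and $\lo{\ge p}\varphi$ say that $g\class{\varphi}\ge p$, $g\class{\varphi}\le t$ and $1-g(\class{\varphi}^c)\ge p$, respectively.

\begin{lem}\label{preservation}
Let $f:X\to Y$ be a measurable map between spaces with valuations. Suppose that $f^{-1}v_Y(\varphi)=v_X(\varphi)$ for all $\varphi:T$, or that $f$ is a coalgebra morphism $(X,\alpha)\to(Y,\delta)$. Then $\des(Sf(u))=\des(u)$ for all $S\in\ing T$ and $u\in SX$.
\end{lem}

\begin{proof}
We show $(Sf)^{-1}\class{\varphi}_Y=\class{\varphi}_X$ by induction on $\varphi$. The cases $\bot$, $\to$ and $A$ are immediate, and so are $[\pr_j]$ and $[\inc_j]$, since $Sf$ acts componentwise. For the modalities of sort $FS$, the induction hypothesis gives $(FSf)(g)\class{\varphi}_Y=g\class{\varphi}_X$, and likewise for the complements. The case $[\sig]\varphi$ is the first assumption itself. Under the second,
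\[
f^{-1}\delta^{-1}\class{\varphi}_Y=\alpha^{-1}(Tf)^{-1}\class{\varphi}_Y=\alpha^{-1}\class{\varphi}_X.\qedhere
\]
\end{proof}

\subsection{Axioms and rules}

\begin{defi}\label{axioms}
The \emph{axioms} are the well-formed instances of the following schemes.
\begin{itemize}
\item[(A1)] Boolean tautologies.
\item[(A2)] $\{c\}\to A$ if $c\in A$, and $\{c\}\to\neg A$ if $c\notin A$.
\item[(A3)] $\neg[\kappa]\varphi\to[\kappa]\neg\varphi$.
\item[(A4)] $\neg[\pr_j]\bot$, \ $\neg[\sig]\bot$, \ and $\neg[\inc_1]\bot\leftrightarrow[\inc_2]\bot$.
\item[(A5)] For every $F$:
\begin{itemize}
\item[(a)] $\up{\le p}\varphi\to\neg\up{\ge q}\varphi$, if $p<q$;
\item[(b)] $\neg\up{\ge p}\varphi\to\up{\le p}\varphi$;
\item[(c)] $\lo{\ge1}(\varphi\to\psi)\to(\up{\ge p}\varphi\to\up{\ge p}\psi)$;
\item[(d)] $[(p,q)]\varphi\leftrightarrow(\up{\ge p}\varphi\land\lo{\ge q}\varphi)$, if $F\ne\Delta$;
\item[(e)] $\lo{\ge p}\varphi\leftrightarrow\up{\le1-p}\neg\varphi$.
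\end{itemize}
\item[(A6)] For $\Delta_{Pl}$ and $\Delta_{Ps}$: \ $\up{\le p}\varphi\to\up{\ge1-p}\neg\varphi$.
\item[(A7)] For $\Delta_{Pl}$, with $I$ ranging over the nonempty subsets of $J_m$ and $t=\sum_I(-1)^{|I|+1}p_I$:
\[
\Big(\bigwedge_{|I|\text{ odd}}\up{\le p_I}\bigvee_{i\in I}\varphi_i\ \land\bigwedge_{|I|\text{ even}}\up{\ge p_I}\bigvee_{i\in I}\varphi_i\Big)\to\up{\le t}\bigwedge_{i\in J_m}\varphi_i.
\]
\item[(A8)] For $\Delta_{Ps}$: \ $\up{\le0}\bot$ \ and \ $(\up{\le p}\varphi\land\up{\le q}\psi)\to\up{\le\max\{p,q\}}(\varphi\lor\psi)$.
\end{itemize}
\end{defi}

\begin{defi}\label{systems}
A \emph{$T$-deduction system} is a family of relations $\ded_S$, for $S\in\ing T$, between sets of formulas and formulas of sort $S$, which satisfies the following rules.
\begin{itemize}
\item \underline{Assumption:} $\Gamma\ded_S\varphi$ if $\varphi\in\Gamma$ or $\varphi$ is an axiom.
\item \underline{Modus ponens:} $\{\varphi,\varphi\to\psi\}\ded_S\psi$.
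\item \underline{Cut:} if $\Gamma\ded_S\psi$ for all $\psi\in\Lambda$, and $\Lambda\ded_S\varphi$, then $\Gamma\ded_S\varphi$.
\item \underline{Deduction:} $\Gamma\cup\{\varphi\}\ded_S\psi$ implies $\Gamma\ded_S\varphi\to\psi$.
\item \underline{Constant:} $\{\neg\{c\}\mid c\in M\}\ded_M\bot$.
\item \underline{Definite box:} if $S\overset{\kappa}{\rightsquigarrow}S'$ and $\Gamma\ded_{S'}\varphi$, then $\{[\kappa]\psi\mid\psi\in\Gamma\}\ded_S[\kappa]\varphi$.
\item \underline{Necessitation:} if $\varphi::S$ and $\ded_S\varphi$, then $\ded_{FS}\lo{\ge1}\varphi$.
\item \underline{Archimedean:} $\{\up{\ge q}\varphi\mid q<p\}\ded_{FS}\up{\ge p}\varphi$ and $\{\lo{\ge q}\varphi\mid q<p\}\ded_{FS}\lo{\ge p}\varphi$.
\item \underline{Cover,} for $F\in\{\Delta,\Delta^*\}$: let $m,n\ge1$, $k\ge0$, $\varphi,\varphi_1,\dots,\varphi_m::S$, and put $C_r=\bigvee_{I\subseteq J_m,|I|=r}\bigwedge_{i\in I}\varphi_i$. If $\ded_SC_k$ and $\ded_S\varphi\to C_{n+k}$, then
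\[
\ded_{FS}\Big(\bigwedge_{i\in J_m}\up{\le p_i}\varphi_i\Big)\to\up{\le t}\varphi,\qquad\text{where }t=\frac1n\Big(\sum_{i=1}^mp_i-k\Big).
\]
\end{itemize}
A set $x$ of formulas of sort $S$ is \emph{consistent} if $x\not\ded_S\bot$. It is \emph{maximal} if moreover it contains exactly one of $\varphi,\neg\varphi$ for each $\varphi:S$. The system is \emph{Lindenbaum} if each consistent set lies in a maximal one. It is \emph{sound} if ${\ded_S}\subseteq{\sat_S}$ for all $S$, and \emph{complete} if ${\sat_S}\subseteq{\ded_S}$ for all $S$.
\end{defi}

The formula $C_r$ says that at least $r$ of the $\varphi_i$ hold. So, under any valuation on $X$,
\begin{equation}\label{cover}
\class{C_k}=\class{\varphi\to C_{n+k}}=SX\quad\text{iff}\quad k+n\one_{\class{\varphi}}\le\sum_{i=1}^m\one_{\class{\varphi_i}}.
\end{equation}

\begin{obs}\label{comparison}
These are the deduction systems of \cite{GV24}, with two changes in presentation.
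\begin{itemize}
\item The cases $t\ge0$ and $t<0$ of (A7) are listed there as two axioms. There are also two cover rules. The first is ours with $\max\{t,0\}$ in place of $t$. The second infers $\neg\bigwedge_i\up{\le p_i}\varphi_i$ from $\ded_SC_k$ when $\sum p_i<k$. They yield our rule for $t\ge0$ and $t<0$, respectively. Conversely, ours yields the first by Boolean reasoning, and the second on taking $\varphi=\bot$.
\item The two sides of (A5e), which unfold to $\lo{\ge p}\varphi$ and $\lo{\ge p}\neg\neg\varphi$, are used in \cite[Sections~3.1 and~5]{GV24} as interchangeable notations for one formula. Axiom (A5e) only records this. For $\Delta$ it also follows from necessitation and (A5c).
\end{itemize}
\end{obs}

\begin{thm}[Soundness]\label{soundness}
The relations $\sat_S^\alpha$, for any coalgebra $(X,\alpha)$, form a Lindenbaum $T$-deduction system, and so do the relations $\sat_S$. In particular, the system generated by the axioms and rules is sound.
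\end{thm}

\begin{proof}
Consider $\sat^\alpha$. Axioms (A1) and (A2), modus ponens, cut, deduction and the constant rule are immediate. The formula $[\kappa]\varphi$ says that a partial function, namely $\pi_j$, $in_j^{-1}$ or $\alpha$, is undefined or has its value in $\class{\varphi}$. This gives (A3) and the definite box rule. It gives (A4) too, because $\pi_j$ and $\alpha$ are total and $in_1^{-1},in_2^{-1}$ have complementary domains.

The Archimedean rules and (A5a,b,d,e) are facts about real numbers. Necessitation and $\up{\le0}\bot$ follow from $g(\emptyset)=0$. By Observation~\ref{subadditive}, $g(U)\le g(V)+g(U\setminus V)$ and $1\le g(U)+g(U^c)$, which give (A5c) and (A6). Axiom (A7), the second part of (A8) and, by \eqref{cover}, the cover rule express the threshold forms of \eqref{PL}, \eqref{PS} and \eqref{UP}.

The rules are preserved by intersections, so $\sat$ is also a deduction system. In either system a consistent set is satisfied at some point $u$, and $\des(u)$ is a maximal set containing it.
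\end{proof}

\section{The canonical coalgebra and completeness}

In this section $\ded$ is a fixed Lindenbaum $T$-deduction system, not necessarily sound. For a set $x$ of formulas we put $x_\kappa=\{\varphi\mid[\kappa]\varphi\in x\}$. We begin with the usual facts about maximal sets.

\begin{lem}\label{maximal}
Let $x$ be a maximal set of sort $S$.
\begin{enumerate}
\item If $\Gamma\subseteq x$ and $\Gamma\ded_S\varphi$, then $\varphi\in x$. Membership in $x$ obeys the Boolean truth tables.
\item Let $S\overset{\kappa}{\rightsquigarrow}S'$. If $[\kappa]\bot\notin x$, then $x_\kappa$ is maximal. Otherwise $x_\kappa$ contains every formula of sort $S'$.
\item If $\Gamma\not\ded_S\varphi$, then some maximal set includes $\Gamma$ and omits $\varphi$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $\varphi\notin x$, then $\neg\varphi\in x$, and assumption, cut and modus ponens give $x\ded_S\bot$. This proves the first claim. The second follows because $x$ contains the tautologies, is closed under modus ponens, and contains exactly one of $\psi,\neg\psi$ for each $\psi$.

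(2) By (1) and the definite box rule, $x_\kappa$ is closed under $\ded_{S'}$. So it contains every formula if it contains $\bot$, and is consistent otherwise. By (A3) it contains $\varphi$ or $\neg\varphi$ for each $\varphi$, and a consistent set cannot contain both.

(3) If $\Gamma\cup\{\neg\varphi\}$ were inconsistent, the deduction rule would give $\Gamma\ded_S\neg\neg\varphi$, hence $\Gamma\ded_S\varphi$. Now use the Lindenbaum property.
\end{proof}

\begin{defi}
Let $Z$ be the set of maximal sets of sort $\Id$, and put $|\varphi|=\{x\in Z\mid\varphi\in x\}$ for $\varphi:\Id$. We give $Z$ the algebra $\{|\varphi|\mid\varphi::\Id\}$ and the valuation $v(\varphi)=|[\sig]\varphi|$.
\end{defi}

Interpretations and descriptions over $Z$ refer to this valuation. The prime formulas of sort $\Id$ are the formulas $[\sig]\varphi$, so Lemma~\ref{maximal}(1) gives
\begin{equation}\label{truth}
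\class{\varphi}=|\varphi|\ \text{ for all }\varphi:\Id,\qquad\text{that is,}\qquad\des(x)=x\ \text{ for all }x\in Z.
\end{equation}

\begin{lem}\label{definable}
For $S\in\ing T$, every measurable subset of $SZ$ is $\class{\varphi}$ for some $\varphi::S$.
\end{lem}

\begin{proof}
These sets form an algebra, so it suffices to find the generators among them. For $\Id$ use \eqref{truth}, and for $M$ the formulas $A$. For the other ingredients, by induction, the generators have the form $\pi_j^{-1}\class{\varphi}$, $in_j\class{\varphi}$ or $\beta^{p,q}\class{\varphi}$. They are denoted by $[\pr_j]\varphi$, $\neg[\inc_j]\neg\varphi$ and $\up{\ge p}\varphi\land\lo{\ge q}\varphi$.
\end{proof}

\begin{thm}\label{realization}
For every $S\in\ing T$ and every maximal set $x$ of sort $S$, there is exactly one $u\in SZ$ with $\des(u)=x$.
\end{thm}

\begin{proof}
Say that $u$ \emph{realizes} $x$ if $\des(u)=x$. By Lemma~\ref{maximal}(1), it is enough that the two sets contain the same prime formulas. We use induction on the expression for the sort. The case of $\Id$ is \eqref{truth}.

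\smallskip
\emph{Sort $M$.} By the constant rule, $\{c\}\in x$ for some $c\in M$. By (A2), $A\in x$ iff $c\in A$, so $c$ realizes $x$. No other point satisfies $\{c\}$.

\smallskip
\emph{Sort $S_1\times S_2$.} By (A4) and Lemma~\ref{maximal}(2), both sets $x_{\pr_j}$ are maximal. A pair $(u_1,u_2)$ realizes $x$ iff each $u_j$ realizes $x_{\pr_j}$, so the induction hypothesis applies.

\smallskip
\emph{Sort $S_1+S_2$.} By (A4), $[\inc_j]\bot\notin x$ for exactly one $j$. By Lemma~\ref{maximal}(2), $x_{\inc_j}$ is maximal and $x$ contains every formula $[\inc_{3-j}]\varphi$. So $u$ realizes $x$ iff $u=in_j(u')$ where $u'$ realizes $x_{\inc_j}$, and the induction hypothesis applies again.

\smallskip
\emph{Sort $FS$.} Every maximal set of sort $S$ is realized in $SZ$, so by Lemma~\ref{maximal}(3),
\begin{equation}\label{provable}
\class{\varphi}=SZ\quad\text{implies}\quad\ded_S\varphi.
\end{equation}

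Fix $\varphi::S$, and let $\Theta^-=\{p\mid\up{\ge p}\varphi\in x\}$ and $\Theta^+=\{p\mid\up{\le p}\varphi\in x\}$. By (A5a), no element of $\Theta^-$ exceeds an element of $\Theta^+$. So the number $a_\varphi=\sup\Theta^-$, computed in $[0,1]$, satisfies $\Theta^-\subseteq[0,a_\varphi]$ and $\Theta^+\subseteq[a_\varphi,1]$. By (A5b), $\Theta^-\cup\Theta^+=\Theta$. Hence all thresholds below $a_\varphi$ lie in $\Theta^-$, and all those above it lie in $\Theta^+$. If $a_\varphi$ is itself a threshold, the Archimedean rules for $\up{\ge a_\varphi}\varphi$ and $\lo{\ge1-a_\varphi}\neg\varphi$ put it in both sets.

If $\class{\varphi}\subseteq\class{\psi}$, then $\ded_S\varphi\to\psi$ by \eqref{provable}, and necessitation and (A5c) give $a_\varphi\le a_\psi$. By Lemma~\ref{definable}, the equation $g\class{\varphi}=a_\varphi$ therefore defines a monotone function $g:\Sigma_{SZ}\to[0,1]$, and
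\begin{equation}\label{cut}
\up{\ge p}\varphi\in x\ \text{ iff }\ g\class{\varphi}\ge p,\qquad\qquad\up{\le t}\varphi\in x\ \text{ iff }\ g\class{\varphi}\le t.
\end{equation}
The second equivalence holds for $t\in\Theta$, and hence also for $t<0$ and $t>1$. The first determines $g$, so no other function can realize $x$. By (A5e),
\begin{equation}\label{dual}
\lo{\ge p}\varphi\in x\ \text{ iff }\ 1-g(\class{\varphi}^c)\ge p.
\end{equation}
With (A5d), these equivalences show that $g$ realizes $x$, provided that $g\in FSZ$.

To check this, note that $\up{\le0}\bot=\lo{\ge1}\neg\bot$ belongs to $x$ by necessitation, so $g(\emptyset)=0$. Now read the remaining axioms through \eqref{cut}, using Lemma~\ref{definable} to name the measurable sets and Observation~\ref{thresholds} to remove the thresholds.
\begin{itemize}
\item Let $F$ be $\Delta_{Pl}$ or $\Delta_{Ps}$. Axiom (A6) with $\varphi=\bot$ and $p=0$ gives $g(SZ)=1$. Axiom (A7) gives \eqref{PL} in the first case, and (A8) gives \eqref{PS} in the second.
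\item Let $F$ be $\Delta^*$ or $\Delta$. If $k+n\one_{\class{\varphi}}\le\sum_i\one_{\class{\varphi_i}}$, the premises of the cover rule are provable by \eqref{cover} and \eqref{provable}. Its conclusions lie in $x$ and give \eqref{UP}, so $g\in\Delta^*SZ$ by Lemma~\ref{envelope}. If $F=\Delta$, then $\up{\ge p}=\lo{\ge p}$, so \eqref{cut} and \eqref{dual} give $g(U)=1-g(U^c)$ for all $U$. Then $g\in\Delta SZ$ by the same lemma.\qedhere
\end{itemize}
\end{proof}

The next theorem, together with Theorem~\ref{soundness}, is the main result of \cite{GV24}.

\begin{thm}[Completeness and finality]\label{main}
Let $T$ be an uncertainty polynomial functor and $\ded$ a Lindenbaum $T$-deduction system.
\begin{enumerate}
\item There is a unique coalgebra $\zeta:Z\to TZ$, the \emph{canonical coalgebra}, in which each $x\in Z$ has description $x$.
\item For every $S\in\ing T$, $\Gamma\sat_S\varphi$ implies $\Gamma\sat^\zeta_S\varphi$, which implies $\Gamma\ded_S\varphi$. In particular, $\ded$ is complete.
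\item A coalgebra $(Y,\delta)$ has at most one morphism to $(Z,\zeta)$. It has one iff $\des(y)$ is consistent for every $y\in Y$.
\item If $\ded$ is sound, then $(Z,\zeta)$ is a final $T$-coalgebra and the three conditions in \textup{(2)} are equivalent.
\end{enumerate}
\end{thm}

\begin{proof}
(1) For $x\in Z$, the set $x_\sig$ is maximal by (A4) and Lemma~\ref{maximal}(2). Let $\zeta(x)$ be the point of $TZ$ that realizes it, given by Theorem~\ref{realization}. This means exactly that
\begin{equation}\label{structure}
\zeta^{-1}\class{\varphi}=|[\sig]\varphi|=v(\varphi)\quad\text{for all }\varphi:T.
\end{equation}
So $\zeta$ is measurable, by Lemma~\ref{definable}. Equation \eqref{structure} is the recursion of Definition~\ref{semantics}, so the valuation of the coalgebra $(Z,\zeta)$ is $v$, and $\des(x)=x$ by \eqref{truth}. Any coalgebra on $Z$ with this last property has valuation $v$, hence satisfies \eqref{structure} and equals $\zeta$.

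(2) The first implication is trivial. If $\Gamma\not\ded_S\varphi$, some maximal set includes $\Gamma$ and omits $\varphi$. The point of $SZ$ that realizes it shows that $\Gamma\not\sat_S^\zeta\varphi$.

(3) By (1) and Lemma~\ref{preservation}, a morphism $f$ satisfies $f(y)=\des(f(y))=\des(y)$. So it is unique, and if it exists then each $\des(y)$ is consistent.

Conversely, if these sets are consistent then they are maximal, and $f(y)=\des(y)$ defines a map $Y\to Z$. We have $f^{-1}|\varphi|=\class{\varphi}_Y$ for all $\varphi:\Id$, so $f$ is measurable and $f^{-1}v(\varphi)=v_Y(\varphi)$ for all $\varphi:T$. By Lemma~\ref{preservation},
\[
\des\big(Tf(\delta(y))\big)=\des(\delta(y))=f(y)_\sig.
\]
The only point of $TZ$ with this description is $\zeta(f(y))$. Hence $Tf\circ\delta=\zeta\circ f$.

(4) In a sound system every description is consistent, because it is satisfiable, so (3) gives finality. Soundness also closes the cycle of implications in (2).
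\end{proof}

By Theorem~\ref{soundness}, part (4) applies to $\sat$ itself, so every uncertainty polynomial functor has a final coalgebra. We end by showing that the hypothesis of (4) is needed.

\begin{exa}\label{unsound}
Let $T$ be the constant functor at the discrete space $\{a,b\}$, and let $\alpha$ and $\delta$ be the one-point coalgebras with values $a$ and $b$. By Theorem~\ref{soundness}, $\sat^\alpha$ is a Lindenbaum $T$-deduction system. It proves $[\sig]\{a\}$, which fails in $\delta$. So this system is not sound, and the description of the state of $\delta$ is inconsistent in it. By Theorem~\ref{main}(3), its canonical coalgebra receives no morphism from $\delta$, and is therefore not final.
\end{exa}

\begin{thebibliography}{SDO17}

\bibitem[AL85]{AL85} B.~Anger and J.~Lembcke. Infinitely subadditive capacities as upper envelopes of measures. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 68:403--414, 1985.

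\bibitem[CP07]{CP07} C.~C\^{\i}rstea and D.~Pattinson. Modular construction of complete coalgebraic logics. \emph{Theoret. Comput. Sci.}, 388:83--108, 2007.

\bibitem[FG06]{FG06} D.~Friggens and R.~Goldblatt. A modal proof theory for final polynomial coalgebras. \emph{Theoret. Comput. Sci.}, 360:1--22, 2006.

\bibitem[GM23]{GM23} P.~Galeazzi and J.~Marti. Choice structures in games. arXiv:2304.11575, 2023.

\bibitem[GV24]{GV24} A.~Gallardo and I.~Viglizzo. Coalgebraic modal logic for dynamic systems with uncertainty. arXiv preprint, March 2024.

\bibitem[Gol10]{Gol10} R.~Goldblatt. Deduction systems for coalgebras over measurable spaces. \emph{J. Logic Comput.}, 20:1069--1100, 2010.

\bibitem[HP02]{HP02} J.~Y. Halpern and R.~Pucella. A logic for reasoning about upper probabilities. \emph{J. Artificial Intelligence Res.}, 17:57--81, 2002.

\bibitem[HS98]{HS98} A.~Heifetz and D.~Samet. Topology-free typology of beliefs. \emph{J. Econom. Theory}, 82:324--341, 1998.

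\bibitem[Jac01]{Jac01} B.~Jacobs. Many-sorted coalgebraic modal logic: a model-theoretic study. \emph{Theor. Inform. Appl.}, 35:31--59, 2001.

\bibitem[MV04]{MV04} L.~S. Moss and I.~D. Viglizzo. Harsanyi type spaces and final coalgebras constructed from satisfied theories. \emph{Electron. Notes Theor. Comput. Sci.}, 106:279--295, 2004.

\bibitem[R\"o\ss00]{Ros00} M.~R\"o\ss iger. Coalgebras and modal logic. \emph{Electron. Notes Theor. Comput. Sci.}, 33:294--315, 2000.

\bibitem[SDO17]{SDO17} N.~Savi\'c, D.~Doder, and Z.~Ognjanovi\'c. Logics with lower and upper probability operators. \emph{Internat. J. Approx. Reason.}, 88:148--168, 2017.

\bibitem[SP09]{SP09} L.~Schr\"oder and D.~Pattinson. Strong completeness of coalgebraic modal logics. In \emph{Proceedings of STACS 2009}. arXiv:0902.2072.

\bibitem[Wal91]{Wal91} P.~Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.

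\end{thebibliography}

\end{document}
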